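# Mean Coresets That Are Optimal Within One Vector for Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the mean of every weighted set of vectors is within squared distance $e_k(\lambda)/e_{k-1}(\lambda)$ of a convex combination of $k$ of its vectors. Here $\lambda$ is the spectrum of the covariance matrix and $e_k$ is the $k$th elementary symmetric polynomial. Conversely, for every covariance matrix there is an input on which $k-1$ vectors cannot do better. This determines the worst-case coreset size up to one vector, for every covariance and every squared error $\tau$. The size lies between $\lfloor d_\tau\rfloor$ and $\lceil d_\tau\rceil+1$, where $d_\tau=\sum_j\lambda_j/(\lambda_j+\tau)$. The result strengthens the $O(1/\varepsilon)$ theorem of Feldman, Ozer and Rus, its recent sharp form in terms of variance and dimension, and the eigenvalue-tail bounds for quadrature with positive weights. A deterministic algorithm attains the bound to any prescribed precision in polynomial time.

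## 1 Introduction

Many statistics of a large data set are averages of vectors: a row of a proximity matrix, the gradient of an empirical loss, or a kernel embedding of a distribution. A coreset replaces such an average by a weighted average of a few input vectors. If the weights are nonnegative and sum to one, the summary is again a distribution on the data, and it can be passed to any procedure that accepts the original input.

Feldman, Ozer and Rus [1] showed how to select $O(1/\varepsilon)$ vectors deterministically so that the squared error is at most $\varepsilon$ times the variance. The variance is only the trace of the covariance matrix. It does not distinguish data that is spread evenly over many directions from data that is concentrated near a few. We ask how many vectors are needed when the whole covariance matrix is taken into account.

This paper gives: (1) an error bound in terms of the covariance spectrum, with a deterministic construction; (2) a lower bound, for every spectrum, that matches it up to one vector; (3) an unbiased version that extends to streaming and distributed data.

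**Theoretical Contribution:** Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of the covariance matrix. Theorem 1 states that $k$ vectors with convex weights achieve squared error at most

$$\phi_k(\lambda)=\frac{e_k(\lambda)}{e_{k-1}(\lambda)}. \tag{1}$$

Theorem 3 states that, for every $\lambda$, they may be unable to achieve less than $\phi_{k+1}(\lambda)$. For all $0\le r<k\le d$,

$$\phi_k(\lambda)\le\frac{d+1-k}{(k-r)(d-r)}\sum_{j>r}\lambda_j\le\frac1{k-r}\sum_{j>r}\lambda_j . \tag{2}$$

The case $r=0$ gives the guarantee of [1] with $\lceil1/\varepsilon\rceil$ vectors. At the other end, $\phi_{d+1}=0$ corresponds to Carathéodory's theorem.

### 1.1 Solution Overview

**A quadratic form:** We build a symmetric matrix $M$ with exactly one negative eigenvalue. Any nonnegative $k$-sparse vector $y$ with $y^TMy<0$ yields the desired coreset. The bound (1) is the threshold at which the sum of the $k\times k$ principal minors of $M$ becomes negative. A negative minor gives a sparse $y$, but it says nothing about the signs of its entries. Controlling these signs is the main difficulty.

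**Scaling:** We choose a row and its column so that the sum of minors stays negative while they are scaled continuously to zero. Meanwhile we follow the eigenvector of the negative eigenvalue. If it starts positive, it must reach the boundary of the nonnegative orthant, because it ends with a zero entry.

**Deletion:** At that moment we delete a coordinate in which the eigenvector vanishes. This need not be the coordinate that was scaled. The negative eigenvalue survives and the positive ones can only decrease, so the argument can be repeated until $k$ coordinates remain.

### 1.2 Related Work

The existence of $k$ vectors with squared error $\mathrm{var}/k$ is Maurey's lemma [2]. The deterministic construction of [1] was accelerated in [3]. Zhang [4, Theorem G.1] proved the sharp bound in terms of variance and dimension, $\frac{d+1-k}{kd}\mathrm{var}$, using unbiased random reductions. This is the case $r=0$ of (2). For $2\le k\le d$, our bound is strictly smaller unless all the eigenvalues are equal. Tinarrage [5] found the sharp constant for equal weights in terms of an enclosing radius.

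Spectral bounds with nonnegative weights come from kernel quadrature. Hayakawa, Oberhauser and Lyons [6] bound the squared error by a constant times an eigenvalue tail. Neumayer, Schäfer and Ullrich [7, Theorem 1.4 and Remark 4.5] obtain $\frac1r\sum_{j>r}\sigma_j^2$ with $39r$ nodes, or nonconstructively with about $2.62r$ nodes. Here the $\sigma_j^2\ge\lambda_j$ are the eigenvalues of the uncentered second moment. Wang and Li [8] study sharp bounds for unbiased sparsification that preserves prescribed linear statistics. Preserving the leading principal coordinates is the natural route to tail bounds, so we claim no priority for the consequence (2). Our contribution is (1) and its optimality. Section 5 shows that even the best choice of $r$ in (2) can overestimate the size by a constant factor.

With weights of arbitrary sign, the quotient $e_k/e_{k-1}$ is familiar from volume sampling [9, 10, 11], and Bach [12] obtained sizes of order $d_\tau\log d_\tau$. The signed version of (1) follows from the principal-minor argument of Blekherman, Dey, Shu and Sun [13]. Our lower bound is built from their locally singular matrices. The connection between nonnegative eigenvectors and the sign of a quadratic form on the orthant is classical [14].

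Thus these results either (i) use the spectrum only through its trace or a tail sum, or (ii) permit negative weights. We show that the exact volume-sampling quotient is attainable with convex weights.

## 2 Problem Statement

Let $\Delta^n$ be the set of probability vectors in $\mathbb R^n$. The input is $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ with weights $u\in\Delta^n$. Its mean, covariance and variance are

$$\bar p=\sum_iu_ip_i,\qquad \Sigma=\sum_iu_i(p_i-\bar p)(p_i-\bar p)^T,\qquad \mathrm{var}=\operatorname{tr}\Sigma .$$

A *coreset of size $k$* is a vector $w\in\Delta^n$ with at most $k$ nonzero entries. Its *error* is $\|\hat p-\bar p\|^2$, where $\hat p=\sum_iw_ip_i$.

**Problem 1.** Given $\Sigma\succeq0$ and $\tau>0$, find the least size $N(\Sigma,\tau)$ such that every input with covariance $\Sigma$ has a coreset of this size and error at most $\tau$. Construct such a coreset.

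**Generalization.** We also bound $\|\hat p-q\|^2$ for an arbitrary target $q\in\mathbb R^d$. The unbiased and streaming results depend on this extension.

**Notation.** For $x\in\mathbb R^m$ let $e_j(x)=\sum_{|S|=j}\prod_{i\in S}x_i$, with $e_0=1$, and $e_j=0$ for $j<0$ or $j>m$. For $x\ge0$ and $k\ge1$ define $\phi_k(x)$ by (1), with value $0$ if the denominator vanishes. Appending zeros to $x$ does not change $\phi_k$.

For a symmetric matrix, $e_k$ and $\phi_k$ are applied to the eigenvalues. In particular, $e_k(M)$ is the sum of the $k\times k$ principal minors of $M$. We write $\|M\|$ for the operator norm, $M_{-i}$ for $M$ without row and column $i$, and $M|z^\perp$ for the restriction of the quadratic form $M$ to the hyperplane $z^\perp$.

## 3 New Coreset Algorithms

We describe the streaming scheme first, and then the off-line construction on which its analysis rests.

### 3.1 Streaming and Distributed Data

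**Overview.** Theorem 2 provides, for every weighted set, a random coreset of size $k$ whose expected weights are the input weights. We call drawing this coreset *resampling*, and use it in the merge-and-reduce scheme of [15].

Each arriving vector forms a bucket of level $0$. Whenever two buckets have level $\ell-1$, we average their distributions, resample with fresh randomness, and replace them by the result, which is a bucket of level $\ell$. To answer a query after $n$ vectors, we mix the stored buckets, giving weight $2^\ell/n$ to a bucket of level $\ell$, and resample once more. The buckets hold $O(k\log n)$ input vectors in total.

**Distributed data.** Each machine keeps its own buckets. At query time a server mixes all of them in the same way, with $n$ the total number of vectors.

### 3.2 Off-line data reduction

The construction maintains the following object.

**Definition 1.** Let $M$ be symmetric and let $z$ be a unit vector with $M|z^\perp\succ0$. Put

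$$\operatorname{gap}(M,z)=-z^TMz-\phi_k(M|z^\perp).$$

The pair $(M,z)$ is a *certificate* if, in addition, $z\ge0$, $\|M\|\le1$ and $\operatorname{gap}(M,z)>0$.

**Overview of Algorithm 1:** Line 2 reduces the input to at most $2d+1$ vectors. Line 3 encodes them as a certificate. Line 4 removes one vector at a time and records the scalings in $c$. Line 5 converts the last certificate into weights. We assume that the quantity $V$ in Line 1 is positive, since otherwise every vector of positive weight equals $q$.

> **Algorithm 1: Spectral-Coreset$(P,u,k,q,\eta)$**
>
> 1. Compute $\bar p$, $\Sigma$ and an orthonormal eigenbasis $b_1,\dots,b_d$ of $\Sigma$. Set $V\gets\mathrm{var}+\|\bar p-q\|^2$ and $t\gets\|\bar p-q\|^2+\phi_k(\Sigma)+\eta V$.
> 2. By Carathéodory's theorem, replace $(P,u)$ by a distribution with positive weights on $m\le2d+1$ of its vectors, preserving the averages of the $2d$ functions $\langle p-\bar p,b_j\rangle$ and $\langle p-\bar p,b_j\rangle^2$.
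> 3. Set $z\gets(\sqrt{u_i})_{i\le m}$, $c\gets z$, $\delta\gets\eta V/(m+1)$, $G_{ij}\gets z_iz_j\langle p_i-q,p_j-q\rangle$, and $M\gets(G-tzz^T+\delta I)/(4V)$.
> 4. While more than $k$ indices remain, set $(M,z,D,j)\gets\text{Eliminate}(M,z,k)$, and replace $c$ by $Dc$ without its entry $j$.
> 5. Return $w_i=c_iz_i/\langle c,z\rangle$ on the remaining indices, and $w_i=0$ elsewhere.

**Overview of Algorithm 2:** The vector $z$ is first moved toward the eigenvector of the negative eigenvalue. If it meets the boundary of the orthant on the way, a coordinate can be deleted at once. Otherwise we scale one coordinate and locate the boundary by bisection.

Let $a,b$ be unit vectors such that $a\ge0$, $b\ne-a$, and $b$ has an entry $\le0$. We denote by $\operatorname{Exit}(a,b)$ the first point on the segment from $a$ to $b$ that has a zero entry, normalized to unit length. It is nonnegative and lies on the shorter great-circle arc from $a$ to $b$.

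> **Algorithm 2: Eliminate$(M,z,k)$**, for a certificate of order $m>k$
>
> 1. Set $h\gets\frac{m-k}{m}\operatorname{gap}(M,z)$ and $\beta\gets h/(10m)$. Let $v$ be the unit eigenvector of the least eigenvalue of $M$ with $\langle v,z\rangle>0$.
> 2. If $v$ has an entry $\le0$, set $D\gets I$, $M'\gets M$, $z'\gets\operatorname{Exit}(z,v)$, and go to Line 6.
> 3. Choose $i$ minimizing $e_k(M_{-i})$. Let $D_\theta$ be the identity with its $i$th diagonal entry replaced by $\theta$. Let $v(\theta)$ be the unit eigenvector of the least eigenvalue of $D_\theta MD_\theta$ with $\langle v,D_\theta v(\theta)\rangle>0$.
> 4. Set $\theta_-\gets0$ and $\theta_+\gets1$. While $\theta_+-\theta_->\beta h/2$, take the midpoint $\theta$. Set $\theta_+\gets\theta$ if all entries of $v(\theta)$ are positive, and $\theta_-\gets\theta$ otherwise.
> 5. Set $D\gets D_{\theta_+}$, $M'\gets DMD+3\beta I$, and $z'\gets\operatorname{Exit}(v(\theta_+),v(\theta_-))$.
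> 6. Choose $j$ with $z'_j=0$. Return $(\tfrac12M'_{-j},\,z'_{-j},\,D,\,j)$.

## 4 Correctness

Running times count operations on real numbers. A symmetric eigendecomposition of order $m$ is charged $O(m^3)$.

**Theorem 1 (Spectral coreset for the mean).** Let $u\in\Delta^n$ be a distribution over $P\subset\mathbb R^d$, let $k\ge1$ be an integer, and let $q\in\mathbb R^d$. There is a coreset of size $k$ with

$$\|\hat p-q\|^2\le\|\bar p-q\|^2+\phi_k(\Sigma). \tag{3}$$

In particular, some coreset of size $k$ has error at most $\phi_k(\Sigma)$. For $\eta\in(0,1)$, Algorithm 1 returns a coreset of size $k$ that satisfies (3) up to the additive term $\eta(\mathrm{var}+\|\bar p-q\|^2)$. It takes time $O\big(nd^2+d^4(d+\log(n/\eta))\big)$.

If $d>n$, one may first pass to coordinates in the span of the vectors $p_i-q$.

The proof uses Newton's inequalities, Weyl's monotonicity theorem, Cauchy interlacing, and the following two facts.

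* **Marcus–Lopes [16].** For $k\le m$, the function $e_k/e_{k-1}$ is concave on $(0,\infty)^m$.
* **Ostrowski [17, Theorem 4.5.9].** If $M$ is symmetric and $D$ is diagonal with entries in $(0,1]$, then the $j$th largest eigenvalue of $DMD$ equals that of $M$ times a factor in $(0,1]$.

**Lemma 1.** On nonnegative vectors and positive semidefinite matrices, the following hold.

(a) $\phi_k(x)$ is nondecreasing and $1$-Lipschitz in each entry. Consequently $\phi_k(A)$ is monotone in the semidefinite order, does not increase under restriction to a subspace, and satisfies $\phi_k(A+\delta I_m)\le\phi_k(A)+m\delta$ for $\delta\ge0$.

(b) If $k\ge2$ and $x'$ is $x$ without one entry, then $\phi_k(x)\le\phi_{k-1}(x')\le\phi_{k-1}(x)$. Moreover, (2) holds.

(c) In every orthonormal basis, $\phi_k(A)\le\phi_k(A_{11},\dots,A_{mm})$. The function $A\mapsto\phi_k(A)$ is concave.

*Proof.* Write $x=(a,x')$ and $E_j=e_j(x')$. If $E_{k-1}=0$, then $\phi_k(x)=0$ for all $a\ge0$. Otherwise

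$$\phi_k(x)=\frac{E_k+aE_{k-1}}{E_{k-1}+aE_{k-2}},\qquad 
\frac{\partial\phi_k}{\partial a}=\frac{E_{k-1}^2-E_kE_{k-2}}{(E_{k-1}+aE_{k-2})^2}\in[0,1],$$

by Newton's inequalities. This proves (a) for vectors. The matrix statements follow from Weyl's theorem and interlacing.

Letting $a\to\infty$ gives the first inequality in (b), and (a) gives the second. Newton's inequalities also give $\phi_k(x)\le\frac{m+1-k}{km}e_1(x)$ for $x$ of length $m\ge k$. Removing the $r$ largest entries of $\lambda$ and applying this bound to $\phi_{k-r}$ proves (2).

By the Marcus–Lopes theorem and continuity, $\phi_k$ is concave on nonnegative vectors. The diagonal of $A$ is a doubly stochastic image of its spectrum, hence a convex combination of permutations of the spectrum. Symmetry and concavity give the first claim in (c). For the second, work in an eigenbasis of $C=\alpha A+(1-\alpha)B$, where $\alpha\in[0,1]$. Then

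$$\phi_k(C)\ge\alpha\phi_k(\operatorname{diag}A)+(1-\alpha)\phi_k(\operatorname{diag}B)\ge\alpha\phi_k(A)+(1-\alpha)\phi_k(B).\qquad\square$$

**Lemma 2 (Rotation).** Let $(M,z)$ be a certificate of order $m$. Then $M$ has $m-1$ positive eigenvalues and one negative eigenvalue $-s$, whose unit eigenvector $v$ can be chosen with $\langle v,z\rangle>0$. Every $z'$ on the shorter arc from $z$ to $v$ satisfies $M|z'^\perp\succ0$ and $\operatorname{gap}(M,z')\ge\operatorname{gap}(M,z)$.

*Proof.* We have $M|z^\perp\succ0$ and $z^TMz<0$. This determines the signs of the eigenvalues and shows that $v\notin z^\perp$.

Assume $z\ne v$. Parametrize the arc by $z_\alpha=v\cos\alpha+y\sin\alpha$ for $0\le\alpha\le\alpha_0<\pi/2$, where $y\perp v$ is a unit vector and $z_{\alpha_0}=z$. Let $L=M+sI\succeq0$ and $\Pi_\alpha=I-z_\alpha z_\alpha^T$. Since $L^{1/2}v=0$, the matrix $\Pi_\alpha L\Pi_\alpha$ has the same spectrum as

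$$L^{1/2}\Pi_\alpha L^{1/2}=L-\sin^2\!\alpha\;L^{1/2}yy^TL^{1/2}.$$

The right side is nonincreasing in $\alpha$ in the semidefinite order. The $m-1$ largest eigenvalues of $\Pi_\alpha L\Pi_\alpha$ are $\mu_j(\alpha)+s$, where $\mu(\alpha)$ is the ordered spectrum of $M|z_\alpha^\perp$. Hence $\mu_j(\alpha)\ge\mu_j(\alpha_0)>0$ for all $j$. Finally,

$$\operatorname{gap}(M,z_\alpha)=-\operatorname{tr}M+\sum_j\mu_j(\alpha)-\phi_k(\mu(\alpha)),$$

and this expression is nondecreasing in each $\mu_j$ by Lemma 1(a). $\square$

**Lemma 3 (Scaling).** Use the notation of Algorithm 2, and let $M_\theta=D_\theta MD_\theta$ for $\theta\in[0,1]$. Denote its least eigenvalue by $-s(\theta)$ and the ordered list of the others by $\nu(\theta)$. Then $\nu(\theta)\ge0$ and

$$s(\theta)-\phi_k(\nu(\theta))\ge h. \tag{4}$$

The vector $v(\theta)$ is well defined, $v(1)=v$, $v_i(0)=0$, and $\|v(\theta)-v(\theta')\|\le2|\theta-\theta'|/h$.

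*Proof.* Put $g=\operatorname{gap}(M,z)$, $s=s(1)$, $\nu=\nu(1)$ and $E=e_{k-1}(\nu)>0$. Lemma 2 with $z'=v$ gives $s-\phi_k(\nu)\ge g$. Therefore

$$e_k(M)=e_k(\nu)-s\,e_{k-1}(\nu)\le-gE.$$

Each $k\times k$ principal minor avoids $m-k$ indices, so $\sum_le_k(M_{-l})=(m-k)e_k(M)$. The minimizing index $i$ thus satisfies $e_k(M_{-i})\le-hE$. Scaling multiplies the minors that contain $i$ by $\theta^2$ and leaves the others unchanged. Since $g\ge h$,

$$e_k(\nu(\theta))-s(\theta)e_{k-1}(\nu(\theta))=e_k(M_\theta)=\theta^2e_k(M)+(1-\theta^2)e_k(M_{-i})\le-hE. \tag{5}$$

Ostrowski's theorem, with continuity at $\theta=0$, gives $0\le\nu_j(\theta)\le\nu_j$ for all $j$. Hence $e_{k-1}(\nu(\theta))\le E$, and (5) forces $e_{k-1}(\nu(\theta))>0$. Dividing (5) by this number proves (4).

By (4), the least eigenvalue of $M_\theta$ is negative and at distance at least $h$ from all the others. It therefore has a differentiable unit eigenvector $x(\theta)$ on $[0,1]$ with $x(1)=v$. The form $M$ is negative on $D_\theta x(\theta)$ and positive definite on $v^\perp$. So $\langle v,D_\theta x(\theta)\rangle$ never vanishes, and by continuity it stays positive. Thus $x(\theta)=v(\theta)$.

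Differentiating the eigenvalue equation gives

$$\dot v(\theta)=-(M_\theta+s(\theta)I)^+\dot M_\theta\, v(\theta),$$

where $+$ denotes the pseudoinverse. Since $\|\dot M_\theta\|\le2\|M\|\le2$, we get $\|\dot v(\theta)\|\le2/h$. Finally, row $i$ of $M_0$ is zero and $s(0)>0$, so $v_i(0)=0$. $\square$

**Lemma 4 (Deletion).** Algorithm 2 returns a certificate $(M^*,z^*)$ of order $m-1$ with gap at least $h/4$. If $y^TM^*y<0$, and $\tilde y$ is $y$ with a zero inserted at position $j$, then $(D\tilde y)^TM(D\tilde y)<0$.

*Proof.* We first show that, on reaching Line 6,

$$M'\succeq DMD,\qquad\|M'\|\le2,\qquad M'|z'^\perp\succ0,\qquad\operatorname{gap}(M',z')\ge h/2. \tag{6}$$

If Line 2 applies, this follows from Lemma 2.

Otherwise, $v(1)$ is positive and $v_i(0)=0$. So throughout the bisection $v(\theta_+)$ is positive and $v(\theta_-)$ has an entry $\le0$. At termination these two vectors are within distance $\beta$, by Lemma 3. Also $h\le-z^TMz\le1$, so $\beta\le1/10$. Hence $z'$ is well defined, and the first two claims in (6) hold.

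Put $a=v(\theta_+)$ and $B=DMD$. Then $\|z'-a\|\le\beta$. Let $R$ be the plane rotation that maps $a$ to $z'$. We have $\|R-I\|\le\beta$ and $\|B\|\le1$, so $\|R^TBR-B\|\le2\beta$. Consequently

$$B+\beta I\preceq R^TM'R\preceq B+5\beta I .$$

The spectrum of $B|a^\perp$ is $\nu(\theta_+)\ge0$, so the left inequality gives $M'|z'^\perp\succ0$. The right inequality, Lemma 1(a) and (4) give

$$\operatorname{gap}(M',z')=\operatorname{gap}(R^TM'R,a)\ge s(\theta_+)-\phi_k(\nu(\theta_+))-5m\beta\ge h/2 .$$

This proves (6).

Since $z'_j=0$, deleting index $j$ preserves both $\|z'\|$ and $z'^TM'z'$. It restricts $M'|z'^\perp$ to a subspace, which preserves positive definiteness and does not increase $\phi_k$. Halving the matrix halves the gap and restores the norm bound. The last assertion follows from

$$(D\tilde y)^TM(D\tilde y)\le\tilde y^TM'\tilde y=2y^TM^*y.\qquad\square$$

*Proof of Theorem 1.*

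**The initial certificate.** Line 2 of Algorithm 1 preserves $\bar p$ and $\mathrm{var}$. In the basis $b_1,\dots,b_d$, the diagonal of the new covariance $\Sigma'$ is the spectrum of $\Sigma$. Lemma 1(c) gives $\phi_k(\Sigma')\le\phi_k(\Sigma)$.

Let $A$ have rows $z_i(p_i-q)^T$, so that $G=AA^T$ and $A^Tz=\bar p-q$. The matrix $(I-zz^T)A$ has rows $z_i(p_i-\bar p)^T$. Hence $G|z^\perp$ and $\Sigma'$ have the same nonzero eigenvalues. It follows that $4V\,M|z^\perp=G|z^\perp+\delta I\succ0$ and

$$4V\operatorname{gap}(M,z)\ge t-\|\bar p-q\|^2-\phi_k(\Sigma')-m\delta\ge\eta V-m\delta=\delta .$$

Furthermore, $\|G\|\le\operatorname{tr}G=V$, $t\le2V$ and $\delta\le V$, so $\|M\|\le1$. Thus Line 3 produces a certificate with gap at least $g_0=\eta/(4(m+1))$. Call its matrix $M^0$.

**The output.** By Lemma 4, Line 4 ends with a certificate $(M,z)$ of order at most $k$, and so $z^TMz<0$. Apply the last assertion of Lemma 4 backwards through all the rounds. This gives $y\ge0$ with at most $k$ nonzero entries and $y^TM^0y<0$, where $\sqrt{u_i}\,y_i=c_iz_i$ on the remaining indices. Put $S=\sum_i\sqrt{u_i}\,y_i>0$. The output is $w_i=\sqrt{u_i}\,y_i/S$, and

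$$0>4V\,y^TM^0y=S^2\big(\|\hat p-q\|^2-t\big)+\delta\|y\|^2 .$$

Hence $\|\hat p-q\|^2<t$, as claimed. The coresets of size $k$ form a compact set, so letting $\eta\to0$ proves (3).

**Running time.** Lines 1–3 take $O(nd^2+d^4\log n)$ time with the Carathéodory algorithm of [18]. By Lemma 4, every gap that occurs is at least

$$g_0\prod_{l=k+1}^m\frac{l-k}{4l}\ge g_08^{-m}.$$

Each of the at most $2d$ calls to Algorithm 2 therefore needs $O(d+\log(1/\eta))$ eigendecompositions of order $O(d)$. $\square$

The freedom to choose $q$ gives the random coreset that was used in Section 3.1.

**Theorem 2 (Unbiased and streaming coresets).** For every $(P,u)$ and $k\ge1$ there is a random coreset $w$ of size $k$ with

$$\mathbb Ew=u\qquad\text{and}\qquad\mathbb E\|\hat p-\bar p\|^2\le\phi_k(\Sigma).$$

On any fixed stream of $n$ equally weighted vectors with covariance $\Sigma$, the scheme of Section 3.1 returns an unbiased coreset of size $k$ with expected error at most $3\phi_k(\Sigma)$.

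*Proof.* Let $W$ be the set of coresets of size $k$, and let $f(w)$ be the error of $w$. Fix $c\in\mathbb R^n$ and $\gamma>0$. Apply (3) to the vectors $(p_i,\gamma c_i)$, whose covariance we call $\Sigma_\gamma$, with target $(\bar p,\ \gamma\langle c,u\rangle-\frac1{2\gamma})$. Some $w\in W$ satisfies

$$f(w)+\Big(\gamma\langle c,w-u\rangle+\frac1{2\gamma}\Big)^2\le\frac1{4\gamma^2}+\phi_k(\Sigma_\gamma).$$

Expanding the square and letting $\gamma\to0$ gives

$$\min_{w\in W}\big(f(w)+\langle c,w-u\rangle\big)\le\phi_k(\Sigma)\qquad\text{for every }c. \tag{7}$$

Suppose that the compact set $\operatorname{conv}\{(w,f(w)):w\in W\}$ misses the ray $\{u\}\times(-\infty,\phi_k(\Sigma)]$. Strict separation gives $c\in\mathbb R^n$ and $b\ge0$ with $\langle c,w-u\rangle+b(f(w)-\phi_k(\Sigma))>0$ on $W$. By compactness we may increase $b$ slightly, so that $b>0$. Dividing by $b$ contradicts (7). The two sets therefore meet, and a common point gives the required distribution.

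For the stream, let $F(w)$ be $\phi_k$ of the covariance under the weights $w$. The covariance is a concave function of $w$ in the semidefinite order. So $F$ is concave and nonnegative, by Lemma 1(a) and (c).

The difference between the output weights and the uniform weights $u$ is a sum of martingale differences, one for each resampling. Hence the output is unbiased and the expected errors add.

A bucket of level $\ell\ge1$ represents a block $B$ of $2^\ell$ input vectors. The distribution from which it was resampled has expectation $u_B$, the uniform distribution on $B$. By Jensen's inequality, this resampling contributes at most $(2^\ell/n)^2F(u_B)$. The blocks of one level are disjoint, so $\sum_B(2^\ell/n)F(u_B)\le F(u)$. All levels together contribute at most

$$\sum_{\ell:\,2^\ell\le n}\frac{2^\ell}{n}F(u)\le2F(u).$$

The final resampling contributes at most $F(u)=\phi_k(\Sigma)$, again by Jensen's inequality. The same argument applies when the buckets lie on several machines. $\square$

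## 5 Optimality and Comparison

The next lower bound holds even when negative weights are allowed.

**Theorem 3 (Lower bound for every covariance).** For every $\Sigma\succeq0$ and $1\le k\le\operatorname{rank}\Sigma$, there is an input with covariance $\Sigma$ on which every real vector $w$ with $\sum_iw_i=1$ and at most $k$ nonzero entries has error at least $\phi_{k+1}(\Sigma)$.

*Proof.* Work in the range of $\Sigma$, so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Put $a=(\lambda_1,\dots,\lambda_d,\lambda_d)$, $b_i=\sqrt{a_i}$, and

$$H=\operatorname{diag}(a)-\frac1kbb^T .$$

For $k\ge2$ this is a diagonal rescaling of the matrix $G(d+1,k)$ of [13]. By Cauchy–Schwarz, $y^THy\ge0$ for every $k$-sparse $y$. Each $k\times k$ principal submatrix of $H$ annihilates the corresponding part of the vector $(1/b_i)_i$, so $e_k(H)=0$.

On the whole vector $(1/b_i)_i$, the form $H$ equals $(d+1)-(d+1)^2/k<0$. Hence $H$ has an eigenvalue $-s<0$. By rank-one interlacing, its other eigenvalues satisfy $a_j\ge\nu_j\ge a_{j+1}$ for $j\le d$. From $e_k(H)=0$ and Lemma 1,

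$$s=\phi_k(\nu)\ge\phi_k(\lambda_2,\dots,\lambda_d)\ge\phi_{k+1}(\lambda).$$

A unit eigenvector $z$ of $-s$ is proportional to $(b_i/(a_i+s))_i$, so we may take it positive. Let $v_1,\dots,v_d$ be orthonormal eigenvectors for $\nu_1,\dots,\nu_d$. For $i\le d+1$ define

$$u_i=z_i^2,\qquad p_i=\frac1{z_i}\Big(\sqrt{\lambda_1}\,(v_1)_i,\dots,\sqrt{\lambda_d}\,(v_d)_i\Big).$$

Orthonormality of $z,v_1,\dots,v_d$ shows that this input has mean $0$ and covariance $\Sigma$. Given $w$ as in the statement, put $y_i=w_i/z_i$. Then $y$ is $k$-sparse and $\langle z,y\rangle=1$. Therefore

$$\Big\|\sum_iw_ip_i\Big\|^2=\sum_j\lambda_j\langle v_j,y\rangle^2\ge\sum_j\nu_j\langle v_j,y\rangle^2=y^THy+s\ge s.\qquad\square$$

**Corollary 1 (Coreset size).** Let $k^*$ be the least $k\ge1$ with $\phi_k(\Sigma)\le\tau$, and let $d_\tau=\sum_j\lambda_j/(\lambda_j+\tau)$. Then

$$\lfloor d_\tau\rfloor\le k^*-1\le N(\Sigma,\tau)\le k^*\le\lceil d_\tau\rceil+1 .$$

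*Proof.* Theorem 1 gives $N\le k^*$. If $1\le k\le k^*-2$, then $\phi_{k+1}(\Sigma)>\tau$. In particular $\operatorname{rank}\Sigma>k$, and Theorem 3 gives $N>k$.

Let $Z$ be a sum of independent Bernoulli variables with means $\lambda_j/(\lambda_j+\tau)$. Then $\Pr(Z=j)$ is proportional to $e_j(\lambda)\tau^{-j}$. The consecutive ratios $\phi_j/\tau$ are nonincreasing by Lemma 1(b), so $k^*-1$ is a mode of $Z$. Darroch's theorem [19] states that a mode of a sum of independent Bernoulli variables differs from its mean by less than one. The mean of $Z$ is $d_\tau$. $\square$

**Corollary 2 (Hilbert spaces).** Let $X$ be a random vector in a separable real Hilbert space, with $\mathbb E\|X\|^2<\infty$ and covariance spectrum $\lambda$. Let $\Omega$ be a set that contains $X$ almost surely. Then

$$\inf_{x_1,\dots,x_k\in\Omega,\ w\in\Delta^k}\Big\|\mathbb EX-\sum_iw_ix_i\Big\|^2\le\phi_k(\lambda).$$

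*Proof.* Apply (3) to $n$ independent samples, with $q=\mathbb EX$. By the strong law of large numbers, the empirical mean converges in norm and the empirical covariance converges in trace norm, almost surely. The ordered spectra then converge in $\ell_1$. Lemma 1(a) extends to summable sequences by truncation, so the right side of (3) tends to $\phi_k(\lambda)$. $\square$

**Comparison to positive quadrature:** Take $X=K(\cdot,x)$ for a reproducing kernel $K$, with $x$ drawn from a probability measure. The left side in Corollary 2 is then the optimal squared worst-case error of quadrature with $k$ nodes and convex weights. By (2), $2r$ nodes suffice for the bound that [7] obtains with about $2.62r$ nodes.

**Comparison on an explicit spectrum:** Let $\lambda_j=j^{-2}$ and $d\to\infty$. The product formula for $\sinh$ gives $e_k(\lambda)=\pi^{2k}/(2k+1)!$, and so $\phi_k(\lambda)=\pi^2/(2k(2k+1))$. As $\tau\to0$, the sizes guaranteed by the different bounds are asymptotically as follows.

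| Error bound | Size for error $\tau$ |
|---|---|
| Variance bound with its best constant [1, 2, 4] | $\pi^2/(6\tau)$ |
| Tail bound of [7], with $\sigma_j^2=\lambda_j$ | about $2.62/\sqrt\tau$ |
| Tail bound (2) with the best $r$ | $2/\sqrt\tau$ |
| Theorem 1, matched by Theorem 3 | $\pi/(2\sqrt\tau)$ |

## 6 Conclusion

For every covariance matrix and every error, the quotient $e_k/e_{k-1}$ determines the worst-case size of a mean coreset up to one vector. In this worst-case sense, requiring nonnegative weights costs at most one vector.

We do not determine which of the two values in Corollary 1 is the correct one for a given spectrum. The off-line construction is polynomial, but it is slower than the Frank–Wolfe method of [1]. The streaming result is randomized and bounds only the number of vectors kept in the buckets, since we have not given a polynomial-time procedure for drawing the unbiased coreset.
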